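# Bayesian evidence for categorical mixtures: arbitrary Dirichlet priors and quasi-polynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choosing the number of components of a Bayesian mixture requires its marginal likelihood, or evidence. For $N$ observations of one $k$-state variable, Schwartz and Sen (2026) reduced the $g$-component evidence to a sum of contingency-table counts. Their theorem needs uniform component priors, and their algorithms take time $e^{\Omega(\sqrt N)}$ in the worst case when $k$ and $g$ both grow. We extend the exact formula to arbitrary Dirichlet priors, at every $g$ and in the Dirichlet process limit, and show that exact evaluation is #P-hard even under uniform priors. Our main result is a deterministic algorithm that computes the evidence to relative error $\varepsilon$ in time $n^{O(\log n)}$, for any counts. Here $n$ bounds $N$, $k$, $g$, $1/\varepsilon$ and the sizes of the hyperparameters. The algorithm covers the Dirichlet process mixture and every exchangeable finite mixture whose weight parameter is at most the total concentration of a component, uniform priors included. If the component priors share a mean but differ in concentration, time $\exp O(\log^3 n)$ suffices, and we prove this optimal under the exponential time hypothesis.

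**Keywords:** marginal likelihood; mixture model; Dirichlet process; contingency table; approximate counting.

## 1 Introduction

A Bayesian comparison of mixture models rests on their evidences, the probabilities they give the data after all parameters are integrated out. Under conjugate priors each evidence is a finite sum, but over $g^N$ allocations of observations to components. For one categorical variable, Schwartz and Sen (2026, Theorems 4 and 5) collapsed this sum to one over component sizes, for every $g$ and for the Dirichlet process. We remove their restriction on the prior and determine how hard the sum is to evaluate when states and components are both numerous.

### 1.1 Known obstacles

The first obstacle is the prior. The collapse comes from a cancellation of factorials that holds only for uniform component priors, and Schwartz and Sen leave other priors at general $g$ as an open problem.

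The second is cost. Their three algorithms handle about $N^{g-1}$ terms, $\prod_v(u_v+1)$ terms, or one term for each integer partition of $N$, where the $u_v$ are the counts. For $k=g=u_v=\sqrt N$ all three numbers are $e^{\Omega(\sqrt N)}$. Earlier exact methods sum over the larger set of sufficient statistics (Fearnhead, 2005; Lin et al., 2009).

Recent progress on tables does not directly remove this cost. There are now fully polynomial randomized approximation schemes for counting tables with given margins (OpenAI, 2026), also with log-concave entry weights (Chen and Liu, 2026). They estimate one term of the collapsed sum, which can have $e^{\Theta(\sqrt N)}$ terms up to symmetry. The weights on the column sums are log-convex under uniform priors, so they fall outside the log-concave theory.

### 1.2 Results and methods

**Arbitrary priors (Section 3).** Weighting the tables gives the collapse for all Dirichlet priors (Theorem 1). This step is elementary. A leading pole coefficient of the resulting rational function isolates one table count, so exact evaluation is #P-hard (Theorem 2).

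**Any number of components (Section 4).** For approximation, the exponent $g-1$ can be replaced by $O(\log n)$, for all $g$ and for the Dirichlet process (Theorem 3). We introduce one beta variable per component, given which the states decouple. A contour estimate shows that each state depends on these variables, to the accuracy needed, through only $O(\log n)$ moments at a single dyadic scale. A dynamic program then sums over the scales.

**Unequal concentrations (Section 5).** If the component priors share only their mean, the cost is $\exp\Theta(\log^3 n)$ under the exponential time hypothesis (Theorems 4 and 5).

### 1.3 Organization

Section 2 sets up the models, Sections 3–5 prove the results, and Section 6 states what remains open. Appendix A contains a packing reduction used in Section 5.

## 2 Categorical mixtures and their evidence

### 2.1 Models and conventions

The data are counts $U=(u_1,\dots,u_k)$ in $k$ cells, with total $N\ge1$. The weights $\sigma\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_g)$ and the components $\theta^{(a)}\sim\mathrm{Dir}(\beta_{1a},\dots,\beta_{ka})$ are independent, with positive hyperparameters. Put $A=\sum_a\alpha_a$, $B_a=\sum_v\beta_{va}$ and $(x)_m=x(x+1)\cdots(x+m-1)$. The evidence is
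$$Z_g(U)=\mathbb E\prod_{v=1}^k\Big(\sum_{a=1}^g\sigma_a\theta^{(a)}_v\Big)^{u_v}.$$
The prior has a *common mean* if $\beta_{va}=c_a\beta_v$, and then we write $B=\sum_v\beta_v$. It is *exchangeable* if also $c_a=1$ for all $a$ and the $\alpha_a$ are equal. Uniform priors have $\alpha_a=\beta_v=c_a=1$ and $B=k$.

An *$\varepsilon$-approximation* of $Z$, for $0<\varepsilon\le1$, is a rational $\hat Z>0$ with $|\log(\hat Z/Z)|\le\varepsilon$. An instance has *size* $n\ge3$ if $N,k,g,1/\varepsilon\le n$ and each of $\alpha_a,\beta_v,c_a$ is a ratio of positive integers at most $n$. Running times count bit operations.

### 2.2 The Dirichlet process limit

For an exchangeable prior with $\alpha_a=\alpha/g$, the evidence is a sum over set partitions $\Pi$ of the observations. Each term is a prior probability $P_g(\Pi)$ times the product of the one-component evidences of the blocks. The Dirichlet-process evidence $Z_\infty$ is the same sum with
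$$P_\infty(\Pi)=\frac{\alpha^d\prod_{i}(m_i-1)!}{(\alpha)_N},$$
where $m_1,\dots,m_d$ are the block sizes. Its size is defined as above, with $\alpha$ in place of the $\alpha_a$ and no condition on $g$.

The finite partition law is $P_g(\Pi)=g(g-1)\cdots(g-d+1)\prod_i(\alpha/g)_{m_i}/(\alpha)_N$ (Green and Richardson, 2001). Therefore
$$\frac{P_g(\Pi)}{P_\infty(\Pi)}=\prod_{i=1}^{d-1}\Big(1-\frac ig\Big)\prod_{i=1}^d\prod_{j=1}^{m_i-1}\Big(1+\frac{\alpha}{jg}\Big).$$
This ratio does not involve the component prior. So, as Schwartz and Sen found in the uniform case, $Z_g$ is a polynomial in $1/g$ of degree at most $N-1$ with constant term $Z_\infty$, and
$$|\log(Z_g/Z_\infty)|\le(N^2+\alpha N)/g\qquad(g\ge N^2).\tag{2.1}$$

## 3 Exact evidence under arbitrary Dirichlet priors

### 3.1 The weighted collapse

For $t=(t_1,\dots,t_g)$ define
$$h_v(t)=[z^{u_v}]\prod_{a=1}^g(1-t_az)^{-\beta_{va}},\qquad P(t)=\prod_{v=1}^kh_v(t)=\sum_{|m|=N}W(m)\,t^m.$$
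The polynomial $P$ is homogeneous of degree $N$, with nonnegative coefficients. When all $\beta_{va}=1$, its coefficient $W(m)$ is the number $\mathrm{CT}_U(m)$ of nonnegative integer tables with row sums $U$ and column sums $m$.

**Theorem 1 (Arbitrary Dirichlet priors).** *For every $g$ and all positive hyperparameters,*
$$Z_g(U)=\frac{\prod_vu_v!}{(A)_N}\,S,\qquad S=\sum_{|m|=N}W(m)\prod_{a=1}^g\frac{(\alpha_a)_{m_a}}{(B_a)_{m_a}}.\tag{3.1}$$
*For the Dirichlet process, with $W$ formed in $d$ variables from $\beta_{va}=\beta_v$,*
$$Z_\infty(U)=\frac{\prod_vu_v!}{(\alpha)_N}\sum_{d=1}^N\frac{\alpha^d}{d!}\sum_{\substack{m_1+\dots+m_d=N\\m_i\ge1}}W(m)\prod_{i=1}^d\frac{(m_i-1)!}{(B)_{m_i}}.\tag{3.2}$$

*Proof.* A table $(y_{va})$ with row sums $U$ and column sums $m$ arises from $\prod_vu_v!/\prod_{v,a}y_{va}!$ allocations. By the Dirichlet moment formula, each contributes
$$\frac{\prod_a(\alpha_a)_{m_a}}{(A)_N}\prod_a\frac{\prod_v(\beta_{va})_{y_{va}}}{(B_a)_{m_a}}.$$
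By the binomial series, the sum of $\prod_{v,a}(\beta_{va})_{y_{va}}/y_{va}!$ over these tables is $W(m)$. This proves (3.1). For (3.2), label the blocks of each partition in all $d!$ ways and repeat the count with $P_\infty(\Pi)/d!$ as the first factor. □

For example, take $U=(2,1)$, $g=3$, uniform weights and $\mathrm{Dir}(2,2)$ components. Then $W(3,0,0)=6$, $W(2,1,0)=14$ and $W(1,1,1)=24$, which gives $Z_3=9/80$.

Weighted counts of this kind occur at $g=2$ with integer hyperparameters in Schwartz and Sen (2026, Appendix A), and for a contamination model in Kim (2026, Proposition 2).

### 3.2 Hardness of exact evaluation

At fixed $g$, multiplying out $P$ evaluates (3.1) in polynomial time. For growing $g$ we use the following result of Liu and Meng (2026, Corollary 1.2): computing $\mathrm{CT}_U(c,\dots,c)$ from positive margins given in unary is #P-complete under polynomial-time Turing reductions. The argument below is an interpolation in the manner of Valiant (1979).

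**Theorem 2 (Exact evaluation).** *With $k$, $g$ and the counts in unary, computing $Z_g(U)$ under uniform priors is #P-hard. So is computing $Z_\infty(U)$ under uniform component priors, for each fixed rational $\alpha>0$.*

*Proof.* Let $N=gc$. Append empty cells to $U$ until there are $x\ge k$ cells. This leaves the table counts unchanged, so the evidence reveals
$$R(x)=\sum_{|m|=N}\mathrm{CT}_U(m)\prod_a\frac{m_a!}{(x)_{m_a}}.$$
The factor $x+j$ occurs in $\prod_a(x)_{m_a}$ once for each $m_a>j$. Hence $R(x)\prod_{j=0}^{N-1}(x+j)^{\lfloor N/(j+1)\rfloor}$ is a polynomial of degree at most $N^2$, and $N^2+1$ evidences determine $R$ in polynomial time.

Only $m=(c,\dots,c)$ has $g$ parts of size at least $c$, so
$$\lim_{x\to1-c}(x+c-1)^gR(x)=(-1)^{g(c-1)}c^g\,\mathrm{CT}_U(c,\dots,c).$$
The same argument applies to the double sum in (3.2), with $\alpha^g/g!$ in place of $c^g$. □

## 4 Any number of components in quasi-polynomial time

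**Theorem 3 (Exchangeable priors).** *A deterministic algorithm computes an $\varepsilon$-approximation of the evidence in time $n^{O(\log n)}$, where $n$ is the size of the instance, for*

1. *every exchangeable finite mixture with $\alpha_a\le B$;*
2. *every Dirichlet process mixture, with any $\alpha$ and any $\beta_1,\dots,\beta_k$.*

There is no condition on the counts. Uniform priors always satisfy $\alpha_a\le B$. Taking ratios gives Bayes factors between any of these models to accuracy $2\varepsilon$.

Case 2 reduces to case 1. Take $g=\lceil2(N^2+\alpha N)/\varepsilon+\alpha/B\rceil=n^{O(1)}$, so that $\alpha/g\le B$. By (2.1), an $\varepsilon/2$-approximation of $Z_g$ suffices. The rest of this section proves case 1.

### 4.1 Decoupling the cells

This subsection needs only $\alpha_a\le B_a$. Let $T_a\sim\mathrm{Beta}(\alpha_a,B_a-\alpha_a)$ be independent, with $T_a=1$ if $\alpha_a=B_a$. Since $\mathbb ET_a^m=(\alpha_a)_m/(B_a)_m$,
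$$S=\mathbb E\,P(T)=\mathbb E\prod_vh_v(T).\tag{4.1}$$
The same conditional independence underlies beta-negative binomial count matrices (Zhou et al., 2016).

To discretize, let $J_a$ be binomial with parameters $Q$ and $T_a$, independently for each $a$. Its unconditional law is
$$\Pr(J_a=j)=\binom Qj\frac{(\alpha_a)_j(B_a-\alpha_a)_{Q-j}}{(B_a)_Q}.$$

**Lemma 1 (Discretization).** *With $\kappa=\max_aB_a/\alpha_a$, we have $S\le\mathbb EP(J/Q)\le e^{\kappa N^2/Q}S$.*

*Proof.* Drop the index $a$. We have
$$T^m\le\mathbb E[(J/Q)^m\mid T]\le\prod_{i=0}^{m-1}(T+i/Q).$$
The first bound is Jensen's inequality. For the second, sample $m$ of the $Q$ trials with replacement. After $i$ successful draws, the next repeats an earlier trial with probability at most $i/Q$, and otherwise succeeds with probability $T$.

Since $\mathbb ET^j\le\kappa\,\mathbb ET^{j+1}$ for all $j\ge0$, the product has expectation at most $\mathbb ET^m\prod_{i<m}(1+\kappa i/Q)\le e^{\kappa m^2/Q}\,\mathbb ET^m$. Apply this to each monomial of $P$, using $\sum_am_a^2\le N^2$. □

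Take $Q=\lceil4\kappa N^2/\varepsilon\rceil=n^{O(1)}$, so that the error in $\log S$ is at most $\varepsilon/4$. Splitting by $\tau=\max_aJ_a$ and using homogeneity gives
$$\mathbb EP(J/Q)=\sum_{\tau=1}^Q(\tau/Q)^NS_\tau,\qquad S_\tau=\sum_x\pi(x)P(x).\tag{4.2}$$
Here $\pi(x)=\prod_a\Pr(J_a=\tau x_a)$, and $x$ runs over the points of $\{0,1/\tau,\dots,1\}^g$ with $\max_ax_a=1$. We call these points *configurations* and their coordinates *atoms*. It remains to approximate $S_\tau$ for a fixed $\tau$.

Put $s_a=1-x_a$ and $\Lambda=\lfloor\log_2Q\rfloor+1$. For $0\le\ell<\Lambda$, *bin* $\ell$ holds the atoms with $2^{-\ell-1}<s_a\le2^{-\ell}$. Bin $\Lambda$ holds the remaining atoms, which have $s_a=0$.

### 4.2 Localization of one cell

Now let the prior be exchangeable. Fix a cell with count $u\ge1$ and hyperparameter $\beta$, and put $b=\min(\beta,1)$. On $\mathbb C\setminus[1,\infty)$, with principal logarithms, define
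$$K_x(z)=-\sum_a\log(1-x_az),\qquad F_x(z)=z^{-u}e^{\beta K_x(z)}.$$
The factor of the cell is $h(x)=[z^u]e^{\beta K_x(z)}$. We first show that the bound $h(x)\le F_x(z)$, for $0<z<1$, is sharp up to a polynomial factor at the best $z$. This is standard for log-concave coefficients (see Brändén et al., 2023), but those of $e^{\beta K_x}$ need not be log-concave when $\beta<1$.

**Lemma 2 (Coefficient bound).** *For every configuration $x$,*
$$\min_{0<z<1}F_x(z)\le e(u+1)^3h(x)/b.$$

*Proof.* For a step function $\omega\ge0$ on $(0,1]$ put
$$G_\omega(z)=\exp\int_0^1\frac{z\,\omega(t)}{1-tz}\,dt.$$
Its Taylor coefficients are nonnegative and increase with $\omega$. The indicator of $(0,x_a]$ gives $(1-x_az)^{-1}$.

Take $\omega(t)=\beta\,\#\{a:x_a\ge t\}-b$, which is nonnegative because some $x_a=1$. Then $e^{\beta K_x}=(1-z)^{-b}G_\omega$. Since $\lfloor\omega\rfloor$ is nonincreasing and integer-valued, $G_{\lfloor\omega\rfloor}$ is a finite product of geometric series. Convolution preserves log-concavity, so the coefficients $V_j$ of $V=G_{\lfloor\omega\rfloor}/(1-z)$ are positive, nondecreasing and log-concave. Coefficientwise,
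$$(1-z)^{-b}G_{\lfloor\omega\rfloor}\le e^{\beta K_x}\le V/(1-z).$$
As $(b)_j/j!\ge b/u$ for $0\le j\le u$, the first inequality gives $h(x)\ge bV_u/u$.

Let $z_1=V_u/V_{u+1}\le1$. By log-concavity, $V_jz_1^j\le V_uz_1^u$ for all $j$. At $z=z_1u/(u+1)$ the second inequality therefore gives $e^{\beta K_x(z)}\le(u+1)^2V_uz_1^u$. Hence $F_x(z)\le e(u+1)^2V_u$. □

The function
$$\varphi_x(z)=u/z-\beta K_x'(z)=-(\log F_x)'(z)$$
decreases from $+\infty$ to $-\infty$ on $(0,1)$. Given $M\ge3$, there is thus a unique $z_0\in(0,1)$ with $\varphi_x(z_0)=M/(1-z_0)$. We call $r=1-z_0$ the *scale* of the cell. Throughout, write $y=(1-z)/z$ for $z\neq0$, so that
$$|y+s|=|1-(1-s)z|/|z|.\tag{4.3}$$

**Lemma 3 (Localization).** *Let $x$ be a configuration. Let $\Omega$ be the set of $z\ne0$ with $\operatorname{dist}(y,[-1,0])\ge r/4$ and, if $r\le1/3$, also $|y|\le7r$. If a configuration $x'$ satisfies $\beta|K_x-K_{x'}|\le e^{-2M}$ on $\Omega$, then*
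$$|h(x')/h(x)-1|\le14(u+1)^3e^{-M}/b.$$

*Proof.* The minimum of $F_x$ on $(0,1)$ lies to the right of $z_0$, where $\varphi_x\le M/r$. Thus $F_x(z_0)\le e^M\min F_x$. By Lemma 2 it suffices to show
$$|h(x')-h(x)|\le5e^{-2M}F_x(z_0).\tag{4.4}$$
We use Cauchy's formula $h(x)=\frac1{2\pi i}\oint F_x(z)\,dz/z$, and the bound $|F_{x'}-F_x|\le2e^{-2M}|F_x|$ on $\Omega$.

If $r>1/3$, integrate over $|z|=z_0$. This circle lies in $\Omega$ by (4.3), and $|F_x|\le F_x(z_0)$ on it. So (4.4) holds.

If $r\le1/3$, use the two segments $z=z_0+rt(1\pm2i)$, $0\le t\le2$. Join their ends by the circular arc about $0$ that crosses the negative axis. For real $\zeta\le1$,
$$|1+\zeta(1\pm2i)|^2=1+2\zeta+5\zeta^2\ge\max(e^{2\zeta},\,4/5).\tag{4.5}$$
Apply this to $z/z_0$, where $\zeta=rt/z_0\in[0,1]$, and to $(1-x_az)/(1-x_az_0)$, where $\zeta=-x_art/(1-x_az_0)$. On the segments we obtain
$$|F_x(z)|\le F_x(z_0)e^{-rt\varphi_x(z_0)}=F_x(z_0)e^{-Mt}.$$

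The segments lie in $\Omega$. Indeed, $2/3\le|z|\le\sqrt8$ and $|1-z|\le\sqrt{17}\,r$ there, so $|y|\le7r$. Also (4.5) gives $|1-(1-s)z|\ge r\sqrt{4/5}$ for $s\in[0,1]$, so $|y+s|\ge r/\sqrt{10}$. Since $\int|dz/z|\le2\sqrt5$ over the segments, they contribute at most $2e^{-2M}F_x(z_0)$ to (4.4).

On the arc, $|z|$ is constant and $\operatorname{Re}z$ is largest at the ends. Hence both $|F_x|$ and $|F_{x'}|$ are largest at the ends, where their sum is at most $3e^{-2M}F_x(z_0)$. This proves (4.4). □

### 4.3 Summaries at one scale

We record $K_x$ at each scale by near and far moments, as in the fast multipole method (Greengard and Rokhlin, 1987). At *level* $\ell\in\{0,\dots,\Lambda\}$, an atom is *near* if $s_a\le2^{-\ell}$ and *far* otherwise. For $0\le j\le R$, with $0^0=1$, put
$$X_{\ell,j}=\sum_{\rm near}(2^\ell s_a)^j,\qquad Y_{\ell,j}=\sum_{\rm far}f_{\ell,j}(s_a),$$
where $f_{\ell,0}(s)=\log(1/s)$ and $f_{\ell,j}(s)=(2^\ell s)^{-j}$ for $j\ge1$. These satisfy
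$$X_{\ell,j}=2^{-j}X_{\ell+1,j}+\sum_{\text{bin }\ell}(2^\ell s_a)^j,\qquad Y_{\ell+1,j}=2^{-j}Y_{\ell,j}+\sum_{\text{bin }\ell}f_{\ell+1,j}(s_a).\tag{4.6}$$
The boundary values are $Y_0=0$ and $X_\Lambda=(\nu,0,\dots,0)$, where $\nu\ge1$ is the number of atoms in bin $\Lambda$.

We run (4.6) with rounding. Replace each atom's term by a fixed multiple of $2^{-R'}$ within $2^{-R'}$ of it, leaving the constant $1$ unchanged. Round each product by $2^{-j}$ down to a multiple of $2^{-R'}$. The counts $X_{\ell,0}$ remain exact.

The vector of rounded sums over bin $\ell$ is the *signature* of that bin. The rounded vector $(X_\ell,Y_\ell)$ is the *summary* of $x$ at level $\ell$. Each of its coordinates has error at most $(g+\Lambda)2^{-R'}$.

Let $D_\ell$ be the set of $z\ne0$ with $\operatorname{dist}(y,[-1,0])\ge2^{-\ell-9}$ and, if $\ell\ge1$, also $|y|\le2^{-\ell-1}$.

**Lemma 4 (Summaries suffice).** *For $0<\eta<1$ one can take $R,R'=O(\log(n/\eta))$ so that, at every level $\ell$, configurations $x,x'$ with the same summary satisfy $|K_x-K_{x'}|\le\eta$ on $D_\ell$.*

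*Proof.* Fix $z\in D_\ell$, and put $\rho=2^{-\ell}$ and $f(s)=\log(1-(1-s)z)$. Then $K_x(z)=-\sum_af(s_a)$ and $f'(s)=1/(y+s)$.

For near atoms write $s=\rho w$ with $w\in[0,1]$. The function $f(\rho w)-f(0)$ extends analytically to the $2^{-10}$-neighborhood of $[0,1]$, with derivative at most $2^{10}$ in modulus. By Bernstein's theorem (Trefethen, 2013, Theorem 8.1), its Chebyshev coefficients are $O(\vartheta^j)$, with an absolute $\vartheta<1$ and an absolute implied constant. So it is within $O(\vartheta^R)$ on $[0,1]$ of a polynomial of degree $R$ with coefficients $e^{O(R)}$.

Far atoms occur only if $\ell\ge1$, and then $|y/\rho|\le1/2$. For $s>\rho$, comparison of derivatives gives
$$f(s)=\text{const}+\log s+\sum_{j\ge1}\frac{(-1)^{j-1}}j\Big(\frac y\rho\Big)^j\Big(\frac\rho s\Big)^j.$$
Truncation at $j=R$ costs at most $2^{-R}$.

The two configurations have equally many near atoms and equally many far atoms, so the constants cancel. Hence
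$$|K_x(z)-K_{x'}(z)|\le O\big(g\vartheta^R+g2^{-R}\big)+e^{O(R)}(g+\Lambda)2^{-R'}.$$
Choose first $R$ and then $R'$. □

### 4.4 The sum over scales

*Proof of Theorem 3.* Choose an integer $M=O(\log n)$ with $M\ge3$ and $14n(N+1)^3e^{-M}\le\varepsilon/(8N)$. Apply Lemma 4 with $\eta=e^{-2M}/n$. Summaries and signatures then have $O(\log n)$ coordinates, each with $n^{O(1)}$ possible values. So there are $n^{O(\log n)}$ of them.

*Step 1: a layered graph.* The signature of a bin determines its number $\nu$ of atoms. Give the signature the weight $1/\nu!$ times the total probability of the ordered $\nu$-tuples of grid points in that bin which produce it. Adding one atom at a time computes these weights for all $\nu\le g$ in time $n^{O(\log n)}$. It also finds one tuple for each attainable signature.

Form a graph whose layer $\ell$ consists of the possible summaries at level $\ell$. Join a vertex in layer $\ell$ to one in layer $\ell+1$ for each attainable signature of bin $\ell$ with which they satisfy the rounded recurrences (4.6). The edge carries the weight of that signature. A *complete path* starts at a vertex with $X_{0,0}=g$ and $Y_0=0$. It ends at one with $X_\Lambda=(\nu,0,\dots,0)$ for an integer $\nu\ge1$, where it receives the further weight $\Pr(J_1=\tau)^\nu/\nu!$.

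Each configuration determines exactly one complete path. The configurations on a given path are exactly those with its signatures and its final count. Since the $J_a$ are identically distributed, their total probability is $g!$ times the weight of the path.

Delete the vertices that lie on no complete path. For each remaining vertex, choose a complete path through it and assemble a configuration from the stored tuples. This configuration, the *witness* of the vertex, has that vertex as its summary.

*Step 2: assigning cells to levels.* Put $z_\ell=1-2^{-\ell-5}$. For a vertex in layer $\ell\ge1$ with witness $x'$, let $\mathcal A_\ell$ be the set of occupied cells for which
$$\tilde q_\ell:=(1-z_\ell)\varphi_{x'}(z_\ell)\ge M.$$
Here $\varphi$ is formed with the count and hyperparameter of the cell, so this is a rational test. In layer $0$, let $\mathcal A_0$ contain all occupied cells.

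Fix a configuration $x$, its path, and an occupied cell. Put $q_\ell=(1-z_\ell)\varphi_x(z_\ell)$. By (4.3), the disc of radius $2^{-\ell-6}$ about $z_\ell$ lies in $D_\ell$. Lemma 4 and Cauchy's estimate give
$$|q_\ell-\tilde q_\ell|\le2\beta\eta\le1.$$
Because $\varphi_x$ decreases, $q_\ell\ge2q_{\ell+1}$. Thus $\tilde q_{\ell+1}\ge M$ implies $\tilde q_\ell\ge2M-3\ge M$, and the sets $\mathcal A_\ell$ decrease along the path. Also $\tilde q_\Lambda\le2^{-\Lambda-4}N<1$, so $\mathcal A_\Lambda$ is empty. The cell therefore lies in $\mathcal A_\ell\setminus\mathcal A_{\ell+1}$ for exactly one $\ell$.

This level matches the scale $r$ of the cell under $x$:

- If $r\le2^{-\ell-7}$, then $q_{\ell+1}\ge2^{-\ell-6}M/r\ge2M$, contradicting $\tilde q_{\ell+1}<M$.
- If $\ell\ge1$ and $r\ge2^{-\ell-4}$, then $q_\ell\le2^{-\ell-5}M/r\le M/2$, contradicting $\tilde q_\ell\ge M$.

Hence $\Omega\subseteq D_\ell$. Since $1/n\le\beta\le n$, Lemmas 3 and 4 show that the level-$\ell$ witness $x'$ satisfies
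$$|h_v(x')/h_v(x)-1|\le\varepsilon/(8N).\tag{4.7}$$

*Step 3: summation.* Multiply the weight of each edge from layer $\ell$ to layer $\ell+1$ by
$$\prod_{v\in\mathcal A_\ell\setminus\mathcal A_{\ell+1}}h_v(x'),$$
where $x'$ is the witness of its first vertex. This factor depends only on the edge. At most $N$ cells are occupied, so by (4.7) the product of the factors along a path is an $\varepsilon/4$-approximation of $P(x)$ for every $x$ on that path.

All terms are nonnegative. Therefore $g!$ times the total weight of the complete paths is an $\varepsilon/4$-approximation of $S_\tau$, and one pass through the graph computes it. Each $h_v(x')$ is computed exactly in polynomial time by multiplying truncated series. The rationals involved have a common denominator with $n^{O(1)}$ bits. Equations (4.2) and (3.1), with Lemma 1, finish the proof. □

## 5 Unequal concentrations: matching bounds

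Step 1 used exchangeability to fill each bin without recording which components it contains. For common-mean priors this is impossible, and the cost rises. The useful coordinates are now the power sums $p_j(t)=\sum_ac_at_a^j$, in terms of which
$$h_v(t)=[z^{u_v}]\exp\Big(\beta_v\sum_{j\ge1}p_j(t)\frac{z^j}j\Big).\tag{5.1}$$

### 5.1 The upper bound

**Theorem 4 (Common-mean priors).** *If $\beta_{va}=c_a\beta_v$ and $\alpha_a\le B_a$ for all $a$, an $\varepsilon$-approximation of $Z_g$ can be computed deterministically in time $\exp O(\log^3n)$.*

*Proof.* By Section 4.1 it suffices to approximate $S_\tau$ to accuracy $\varepsilon/4$. By (5.1), $P$ is a polynomial in $p_1,\dots,p_N$ of degree at most $N$, with nonnegative coefficients. So it suffices to know each $p_j(x)$ to relative error $\varepsilon/(8N)$. Moreover $p_j(x)\ge1/n$, because some atom equals $1$.

For an atom in bin $\ell<\Lambda$ put $\zeta_a=1-2^\ell s_a\in[0,1/2)$. Then
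$$x_a^j=\sum_{i=0}^j\binom ji2^{-\ell i}(1-2^{-\ell})^{j-i}\,\zeta_a^i,$$
and the coefficients are nonnegative with sum one. Record the integers
$$\sum_{\text{bin }\ell}\lfloor2^Rc_a\zeta_a^i\rfloor\quad(0\le\ell<\Lambda,\ 0\le i\le R),\qquad\sum_{\text{bin }\Lambda}\lfloor2^Rc_a\rfloor.$$
They determine every $p_j(x)$ within $\sum_a(1+c_a)2^{-R}\le2n^22^{-R}$. Choose $R=O(\log n)$ with $2n^32^{-R}\le\varepsilon/(8N)$. The last recorded integer is then positive exactly when some atom equals $1$.

The record has $O(\log^2n)$ coordinates of size $n^{O(1)}$, and it is a sum of independent contributions of the atoms. Convolving these contributions gives the probability of each record in time $\exp O(\log^3n)$. Sum the corresponding approximations of $P$, weighted by these probabilities, over the records whose last integer is positive. □

Rounded dynamic programs for counting go back to Dyer (2003). Grouping sums of independent variables by low moments follows Daskalakis and Papadimitriou (2015).

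### 5.2 The lower bound

We use the exponential time hypothesis (ETH) in the form given by the sparsification lemma: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided deterministically in time $2^{o(m)}$ (Impagliazzo et al., 2001).

**Theorem 5 (Optimality).** *Under ETH, no deterministic algorithm solves the problem of Theorem 4 in time $\exp o(\log^3n)$, even with $\varepsilon=1$ and uniform weights.*

A *packing instance* consists of positive integers $c_1,\dots,c_g$ and nonnegative integer targets $\gamma_i$ with the same total $C$. It is *solvable* if the $c_a$ can be split into groups with sums $\gamma_i$. Appendix A proves the following lemma.

**Lemma 5 (Packing).** *Given a 3-CNF formula with at most $L^3$ clauses, in time $2^{O(L)}$ one can either decide it or construct a packing instance that is solvable exactly when the formula is satisfiable. The instance has $L^2+1$ targets and total $C=2^{O(L)}$.*

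Fix such an instance. The $c_a$ will be the concentrations of the components. We attach the targets to the nodes
$$\xi_i=\frac{1-y_i}{1+y_i},\qquad y_i=(1+1/L)^{-i},\qquad1\le i\le L^2+1,$$
and put $p_j^*=\sum_i\gamma_i\xi_i^j$. Note that $1/(2L+1)\le\xi_i\le1-e^{-L-1}$. This spacing, and the product estimate (5.3) below, are adapted from Newman (1964).

**Lemma 6 (Moments detect a packing).** *There are $j_0=2^{O(L)}$ and $\delta=2^{-O(L)}$ with the following property. If some $t\in[0,1)^g$ has $|p_j(t)-p_j^*|\le\delta$ for $1\le j\le j_0$, the instance is solvable.*

*Proof.* Put $\lambda=e^{-20L}$ and $\eta=\lambda^4/(16C^2)$. Since $p_j^*\le C\exp(-je^{-L-1})$, some $j_0=2^{O(L)}$ satisfies $p^*_{j_0}\le\delta:=\eta/(8j_0)$.

Then $p_{j_0}(t)\le2\delta\le1/2$, so $t_a^{j_0}\le1/2$ for all $a$. It follows that $\sum_{j>j_0}p_j(t)\le2j_0p_{j_0}(t)\le4j_0\delta$. Likewise $\sum_{j>j_0}p_j^*\le2j_0\delta$. Hence $\sum_{j\ge1}|p_j(t)-p_j^*|\le\eta$.

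A function $f$ analytic and bounded by $1$ in the unit disc has Taylor coefficients bounded by $1$. As the total masses agree, every such $f$ satisfies
$$\Big|\sum_ac_af(t_a)-\sum_i\gamma_if(\xi_i)\Big|\le\eta.\tag{5.2}$$

Let $\psi_i(w)=(w-\xi_i)/(1-\xi_iw)$, which is bounded by $1$ in the disc. For $w\in[0,1)$ and $y=(1-w)/(1+w)$, we have $|\psi_i(w)|=\tanh(\frac12|\log(y/y_i)|)$. Let $i$ minimize this quantity, and put $\Delta=\log(1+1/L)\ge1/(2L)$. Then $|\log(y/y_{i'})|\ge|i-i'|\Delta/2$ for all $i'$. Using $\int_0^\infty\log\coth s\,ds=\pi^2/8$, we get
$$\prod_{i'\ne i}|\psi_{i'}(w)|\ge\prod_{d\ge1}\tanh^2(d\Delta/4)\ge e^{-\pi^2/\Delta}\ge\lambda.\tag{5.3}$$

Let $i(a)$ be the minimizing index for $w=t_a$. Taking $f=\prod_i\psi_i^2$ in (5.2) and using (5.3) gives $|\psi_{i(a)}(t_a)|\le\sqrt\eta/\lambda$. By the Schwarz–Pick lemma, $|f(t_a)-f(\xi_{i(a)})|\le2\sqrt\eta/\lambda$ for every $f$ allowed in (5.2).

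Now take $f=\prod_{i'\ne i}\psi_{i'}$. It vanishes at every node except $\xi_i$, where its modulus is at least $\lambda$. Thus
$$\lambda\Big|\sum_{a:\,i(a)=i}c_a-\gamma_i\Big|\le\eta+\frac{2C\sqrt\eta}\lambda\le\frac{3\lambda}4.$$
The difference is an integer, so it is zero. □

*Proof of Theorem 5.* Let $H\ge2e^{L+1}$ be an integer, fixed below. Put $\mu_j^*=Hp_j^*/j$ and $k_j=\lfloor\mu_j^*\rfloor$. The data have $k_j$ cells of count $j$ for each $j\ge1$, and one empty cell. Thus $1\le N\le HCe^{L+1}$, and $k_*=\sum_jk_j\le N$ cells are occupied.

Give the occupied cells $\beta_v=\beta:=1/(CN)$ and the empty cell $\beta_v=H+2-k_*\beta$. Take $\alpha_a=1$ and the given concentrations $c_a$. Then $B_a=c_a(H+2)\ge\alpha_a$.

Chebyshev's sum inequality gives $p_ip_j\le Cp_{i+j}$. Expanding (5.1), a cell of count $u\ge1$ therefore satisfies
$$\frac{\beta p_u}u\le h_v\le\frac{p_u}C\,\frac{(\beta C)_u}{u!}\le\frac{\beta p_u}u\,e^{\beta Cu}.$$
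Replacing every such $h_v$ by its lower bound changes $P$ by a factor of at most $e$.

Put $\mu_j=Hp_j(t)/j$. The density of $T_a$ is $(B_a-1)(1-t_a)^{B_a-2}$, and $\prod_a(1-t_a)^{c_aH}=e^{-\sum_j\mu_j}$. So (3.1) and (4.1) give $Z_*I\le Z_g\le eZ_*I$, where
$$Z_*=\frac{\prod_vu_v!}{(g)_N}\Big(\frac\beta H\Big)^{k_*}\prod_a(B_a-1)\prod_j\Big(\frac{k_j}e\Big)^{k_j},$$
$$I=\int_{[0,1)^g}e^{-E(t)}\prod_a(1-t_a)^{2c_a-2}\,dt,\qquad E(t)=\sum_{j\ge1}\Big(k_j\log\frac{k_j}{\mu_j}-k_j+\mu_j\Big).$$
Here $0\log0=0$. We bound $I$ in the two cases, with implied constants independent of $H$.

Suppose the instance is not solvable. Each term of $E$ is at least $(\sqrt{k_j}-\sqrt{\mu_j})^2$. For every $t$, Lemma 6 supplies $j\le j_0$ with $|p_j(t)-p_j^*|>\delta$. Both power sums are at most $C$, so
$$|\sqrt{\mu_j}-\sqrt{\mu_j^*}|\ge\delta\sqrt{H/(4Cj_0)}.$$
Since $|\sqrt{k_j}-\sqrt{\mu_j^*}|\le1$, we get $E(t)\ge H\delta^2/(8Cj_0)-1$. Hence $\log I\le1-2^{-O(L)}H$.

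Suppose instead that $a\mapsto i(a)$ solves the instance. Restrict the integral to the box $0\le t_a-\xi_{i(a)}\le1/H$, where $1-t_a\ge e^{-L-1}/2$. There $\mu_j\ge\mu_j^*\ge k_j$, so $E\le\sum_j(\mu_j-k_j)$. We have
$$\sum_j(\mu_j-\mu_j^*)=H\sum_ac_a\log\frac{1-\xi_{i(a)}}{1-t_a}\le2Ce^{L+1},$$
$$\sum_j(\mu_j^*-k_j)\le\sum_j\sqrt{\mu_j^*}\le2e^{L+1}\sqrt{HC}.$$
The box has volume $H^{-g}$ with $g\le C$, and $\prod_a(1-t_a)^{2c_a-2}\ge e^{-2C(L+2)}$ on it. Hence $\log I\ge-2^{O(L)}\sqrt H$.

Choose an absolute integer $c\ge1$ such that both factors $2^{O(L)}$ are at most $2^{cL}$, and put $H=2^{6cL}$. Then $\log I\le1-2^{5cL}$ in the first case and $\log I\ge-2^{4cL}$ in the second.

The instance has size $n=2^{O(L)}$. It can be built, and $\log Z_*$ computed to within $1$, in time $2^{O(L)}$. A $1$-approximation of $Z_g$ in time $\exp o(\log^3n)$ would therefore decide the formula in time $2^{o(L^3)}$, contradicting ETH. □

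## 6 Discussion

The collapse of the evidence to component sizes holds for every Dirichlet prior. Exact evaluation is #P-hard once $k$ and $g$ both grow, but for exchangeable priors with $\alpha_a\le B$, and for the Dirichlet process, a guaranteed relative error costs only $n^{O(\log n)}$. The constants in our exponents are large, and we have not implemented the algorithms. They are worst-case bounds and are not offered as practical replacements for Monte Carlo.

Three questions remain open. Theorem 5 uses unequal concentrations, so it does not exclude polynomial time for exchangeable priors. The approximation theorems do not cover $\alpha_a>B_a$, where the representation (4.1) fails. They also do not cover components with unrelated prior means, or multivariate latent-class models.

## A The packing reduction

The construction follows Bringmann et al. (2026), who introduced the paired items, the reuse of digit positions and the bin for unused items. Their theorem is stated for a fixed number of bins. We need $L^2+1$ bins, so we give a full proof.

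*Proof of Lemma 5.* Split the clauses into blocks $1,\dots,L^2$ of at most $L$ clauses each. For each variable, list the blocks in which it occurs and join consecutive ones by an edge labeled with that variable. The formula is satisfiable exactly when the blocks have satisfying assignments that agree along every edge.

The multigraph has degree at most $6L$. Greedily choose colors $\chi(e)\in\{0,\dots,12L-1\}$ so that edges meeting at a block have different colors.

Let $\omega$ be an assignment to the variables of block $i$, and let $\omega_e\in\{0,1\}$ be its value on the label of an edge $e$ at $i$. Put $d_{i,e}(\omega)=1+\omega_e$ if $i$ is the smaller end of $e$, and $d_{i,e}(\omega)=2-\omega_e$ otherwise. The digits at the two ends of $e$ differ exactly when the assignments agree on its label.

Each item has an address $(i,j)$, a flag and a message.

- An edge $e$ with ends $i<j$ gives two items with address $(i,j)$, flag $0$, and messages $4^{\chi(e)}$ and $2\cdot4^{\chi(e)}$.
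- A satisfying assignment $\omega$ of block $i$ gives one item with address $(i,i)$, flag $1$, and message $4^{12L}-\sum_{e\ni i}d_{i,e}(\omega)4^{\chi(e)}>0$.

Represent an item by eleven coordinates: the nine monomials $i^pj^q$ with $0\le p,q\le2$, the flag, and the message. Target $i$ has flag $1$ and message $4^{12L}$. Its monomial coordinates are the sums of those of $(i,i)$ and of the addresses of the edges at $i$, each edge counted once.

Encode these vectors as integers in a base exceeding every target coordinate and every coordinate total over all items. No carries occur. There are $2^{O(L)}$ items, so the base and the total $C$ are $2^{O(L)}$. The last target is $C$ minus the other targets.

Given a satisfying assignment of the formula, group $i$ takes the item for its restriction $\omega$ to block $i$. For each edge $e$ at $i$, it also takes the item with digit $d_{i,e}(\omega)$. These groups are disjoint and meet their targets, and the remaining items meet the last target. In particular, if the last target is negative, the formula is unsatisfiable and we stop.

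Conversely, take a solution and consider group $i\le L^2$. The sum of $(i'-i)^2(j'-i)^2$ over its addresses $(i',j')$ is a linear function of the monomial coordinates, and this function vanishes on target $i$. So every address in the group contains $i$. By the flag, the group has exactly one assignment item, for a satisfying assignment $\omega$ of block $i$.

The messages of its edge items then sum to $\sum_{e\ni i}d_{i,e}(\omega)4^{\chi(e)}$. The colors at $i$ are distinct, and the two items of an edge contribute at most $3$ to their base-$4$ digit. Hence the group contains, from each edge at $i$, exactly the item with digit $d_{i,e}(\omega)$. The two ends of an edge hold different items, so the assignments agree along every edge. □
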